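# The Minimax Sample Complexity of Active Testing via List Chernoff Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Tripathy and Nowak bounded the expected number of samples that Chernoff's algorithm needs to identify one of $J$ hypotheses by $O(\log J/D_1+\log(J/\delta)/D_0)$ plus a remainder. Here $D_0$ is a verification rate and $D_1$ an exploration rate. They left open a lower bound at moderate confidence. We show that the optimal dependence on these parameters is, up to universal constants,
$$
\frac{2}{D_1}\log\Big(1+\frac{JD_1}{D_0}\Big)+\frac{\log(1/\delta)}{D_0}.
$$
This includes $D_1=0$, where the first term is $2J/D_0$. The formula is exact to a factor $1+o(1)$ when $\delta\to0$ and $D_0/J\ll D_1\ll D_0$, and in two further regimes. The upper bound comes from a likelihood-free variant of Chernoff sampling that uses list decoding. The lower bound holds for all adaptive policies. We also prove that the unmodified algorithm is asymptotically optimal without Chernoff's positivity assumption.

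## 1 Introduction

An active test has to find a good candidate and then verify it. Chernoff (1959) determined the cost of verification as the error probability tends to zero. With many hypotheses, finding the candidate can cost far more. This paper determines that cost in the worst case.

A learner repeatedly chooses one of $n$ actions. Action $i$ returns a noisy observation of $\mu_i(\theta^*)$. The mean functions are known, and $\theta^*$ is an unknown member of a set $\Theta$ of size $J\ge2$. The learner must name $\theta^*$ with error probability at most $\delta$, using few samples in expectation.

Theorem 1 of Mukherjee, Tripathy and Nowak (2022), henceforth MTN, states that Chernoff sampling satisfies
$$
\mathbb E[\tau]\le O\Big(\frac{\eta\log(C')\log J}{D_1}+\frac{\log(J/\delta)}{D_0}+J\,C'^{\,1/\eta}\delta^{D_0/\eta^2}\Big). \tag{1}
$$
The rates $D_0\ge D_1$ are defined in Section 2. In (1), $\eta$ is the squared range of the observations, and $C'$ grows as the smallest gap between two means shrinks. The theorem uses Chernoff's positivity assumption: every action separates $\theta^*$ from every alternative.

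Our results are stated through the function
$$
\Psi(x,y):=\int_0^J\frac{dw}{y+xw}=\frac1x\log\Big(1+\frac{Jx}{y}\Big),\qquad \Psi(0,y)=\frac Jy .
$$

- **The original algorithm.** Theorem 1 removes from (1) the positivity assumption, the dependence on the smallest gap and the third term. It also gives $\log(1/\delta)/D_0$ its optimal coefficient, one.
- **A faster algorithm.** Theorem 2 reduces the exploration term to essentially $2\Psi(D_1,D_0)$. The original algorithm can be slower by an unbounded factor. The rate $D_1$ may be replaced by that of any fixed design, and adaptive exploration rules are covered too.
- **Optimality.** Theorems 3 and 4 show that $\Psi(D_1,D_0)+\log(1/\delta)/D_0$ is the minimax order, and that the coefficients 2 and 1 cannot be improved. This gives, in their parameters, the moderate-confidence lower bound that MTN list as future work.

### 1.1 Related Work

Nitinawarat et al. (2013) avoid the positivity assumption by adding forced exploration, as does Proposition 3 of MTN. Cohen and Zhao (2015) showed that the unmodified test does not need the assumption in an anomaly search model. Theorem 1 covers every finite family of distinct mean vectors.

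The closest work on the joint dependence on $J$ and $\delta$ is Naghshvar and Javidi (2013), who extend the two-phase approach of Burnashev (1976). Their upper bounds have exploration terms of order $\log J$ divided by the rate of a fixed design. Their lower bound divides the entropy by the largest one-step mutual information. The two agree for noisy search with size-independent noise, but not in general.

Degenne et al. (2019) and Lin et al. (2026) give finite-sample bounds with the optimal leading term in $\delta$ and instance-dependent remainders. The preprint arXiv:2612.34882 studies the order of the remainder for a fixed instance. Gan et al. (2021) approximate the best Bayesian policy within factors that depend on a separation parameter. Foster et al. (2023) give general upper and lower bounds through the constrained decision-estimation coefficient. These differ by a factor $\log J$ in sample size, up to further logarithms. Appendix A.1 compares the bounds.

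Several of our ingredients are borrowed. Designing an experiment around a reference model outside the class comes from the extended teaching dimension (Hegedűs, 1995) and from Foster et al. (2023). Proposition 1(ii) is their lower-bound argument in our setting, and Proposition 1(i) is the averaging argument of Plotkin (1960) and Johnson (1962). We also use posterior sampling (Thompson, 1933), exponential weights (Cesa-Bianchi and Lugosi, 2006), and tests that bet on a running predictor (Wasserman et al., 2020; Waudby-Smith and Ramdas, 2024). The constant 2 is the classical threshold for orthogonal signals in Gaussian noise, and our lower bound adapts the strong converse for channel coding (Gallager, 1968). To our knowledge, the minimax formula, the potential argument that attains it and the matching instances are new.

## 2 Active Testing

In round $t$ a policy picks an action $I_t$ and observes $Y_t=\mu_{I_t}(\theta^*)+\xi_t$. Let $\mathcal F_t$ be the history after round $t$. The vectors $\mu(\theta)\in\mathbb R^n$ are distinct. A policy is $\delta$-PAC if, under every hypothesis, it stops at an almost surely finite time $\tau$ and errs with probability at most $\delta$. Throughout, $\delta\le1/4$ and $\ell:=\log(1/\delta)$.

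**Assumption 1.** For all real $\lambda$, $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1},I_t]\le e^{\lambda^2/4}$. For all $i,\theta,\theta'$, $(\mu_i(\theta)-\mu_i(\theta'))^2\le\eta$.

By *Gaussian noise* we mean independent $N(0,1/2)$ noise, as in MTN. For this noise the Kullback–Leibler divergence equals the squared difference of means. Bounded observations satisfy Assumption 1 with $\eta=2$ once they are scaled to an interval of length $\sqrt2$. The letter $C\ge1$ denotes constants that depend only on $\eta$.

A *design* is a distribution $q$ on the actions. Put $\|x\|_q^2=\sum_iq(i)x_i^2$ and
$$
D_q(\theta):=\min_{\theta'\ne\theta}\|\mu(\theta')-\mu(\theta)\|_q^2 .
$$
Fix a maximizer $p_\theta$ of $q\mapsto D_q(\theta)$. The rates of MTN are
$$
D_0(\theta):=D_{p_\theta}(\theta)>0,\qquad D_1(\theta):=\min_{\theta'\in\Theta}D_{p_{\theta'}}(\theta)\ge0 .
$$
We omit the argument when it is $\theta^*$. Our *verification cost* is
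$$
V:=\frac{\ell+C(\sqrt{\ell\log J}+\log J)}{D_0}.
$$
The function $\Psi$ decreases in both arguments and satisfies $\Psi(cx,cy)=\Psi(x,y)/c$. For $x\le y$,
$$
\frac{\log(1+J)}{y}\le\Psi(x,y)\le\min\Big\{\frac{\log(1+J)}x,\ \frac Jy\Big\}. \tag{2}
$$

**Chernoff Sampling (CS):** Let $L_t(\theta)=\sum_{j\le t}(Y_j-\mu_{I_j}(\theta))^2$. The *leader* $\hat\theta_t$ minimizes $L_t$, and its *margin* is $G_t=\min_{\theta\ne\hat\theta_t}L_t(\theta)-L_t(\hat\theta_t)$. CS draws $I_1$ uniformly and then draws $I_{t+1}\sim p_{\hat\theta_t}$. It returns the leader as soon as $G_t>\beta:=\log(J/\delta)$.

**Theorem 1 (CS Sample Complexity).** *Let $D_2:=\min_{\theta\ne\theta^*}\|\mu(\theta)-\mu(\theta^*)\|^2_{p_\theta}$, so that $D_2\ge D_1$ and $D_2\ge\min_\theta D_0(\theta)>0$. Under Assumption 1, CS is $\delta$-PAC and*
$$
\mathbb E[\tau]\le V+C\,\Psi(D_1,D_2).
$$

*Proof (sketch).* The design of a wrong leader separates that leader from every other hypothesis, including the truth. So each round with a wrong leader lowers a concave potential by a fixed expected amount. The full proof is in Appendix A.2. ∎

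By (2), this bound is $O(\log J/D_1+\log(J/\delta)/D_0)$. It remains finite and asymptotic to $\ell/D_0$ when $D_1=0$. However, $D_2$ cannot be replaced by $D_0$.

**Example 1 (Slow leaders).** Take Gaussian noise, $\mu(\theta^*)=(1,0)$ and $\mu(\theta_\pm)=(0,\pm\zeta)$ with $\zeta$ small. Then $D_0=1$, and $p_{\theta_\pm}$ gives action 1 probability $3\zeta^2/(1+3\zeta^2)$.

With constant probability, $I_1=1$ and $Y_1\le-1/2$. Both wrong hypotheses then lead $\theta^*$ by at least 2. Consider the next $\lfloor1/(100\zeta^2)\rfloor$ rounds. The chance that a wrong leader selects action 1 during them is at most $0.03$. Action 2 changes $L_t(\theta_\pm)-L_t(\theta^*)$ by $\zeta^2\mp2\zeta\xi_t$. By Kolmogorov's inequality, the partial sums of $2\zeta\xi_t$ stay in $[-1/2,1/2]$ with probability at least $0.92$. When they do and action 1 is avoided, the leader stays wrong and its margin is at most $1<\beta$.

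Thus CS needs $\Omega(\zeta^{-2})$ samples. The next algorithm needs $O(\ell)$.

**List Chernoff Sampling (LCS):** The algorithm explores by separating the hypotheses from their weighted mean. A few hypotheses may lie too close to that mean. They go on a list and are tested with their own Chernoff designs.

**Definition 1.** Let $k\ge1$ and $R:\Theta\to[0,\infty)$. A *$(k,R)$-list rule* assigns measurably to each $m\in\mathbb R^n$ a design $q_m$ and a set $\Lambda_m\subseteq\Theta$ with $1\le|\Lambda_m|\le k$, such that
$$
\|\mu(\theta)-m\|_{q_m}^2\ge R(\theta)\quad\text{for all }\theta\notin\Lambda_m .
$$

Let $T^*$ be the infimum of $\max_\theta\mathbb E_\theta[\tau]$ over all $0.1$-PAC policies for the given means with Gaussian noise.

**Proposition 1 (List Rules).**

1. *For every design $q$ and every $k$, there is a $(k,R)$-list rule with $q_m\equiv q$ and $R(\theta)=\frac{k}{2(k+1)}D_q(\theta)$.*
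2. *There is a $(1,R)$-list rule with $R\equiv1/(180T^*)$.*

We refer to these as parts (i) and (ii).

> **Algorithm 1: List Chernoff Sampling**
>
> **Input:** $\delta$, a $(k,R)$-list rule and $\varepsilon\in(0,1/12]$. Set $s=1-\varepsilon$. For $t=0,1,\dots$:
>
> 1. If $G_t>\beta$, return $\hat\theta_t$.
> 2. Compute the distribution $\pi_t(\theta)\propto e^{-sL_t(\theta)}$ and its mean $m_t=\sum_\theta\pi_t(\theta)\mu(\theta)$. Let $e_t$ be the point mass on an action $i$ that maximizes $\operatorname{Var}_{\theta\sim\pi_t}\mu_i(\theta)$.
> 3. Form the search design
> $$\nu_t=(1-3\varepsilon)q_{m_t}+\varepsilon e_t+\varepsilon\sum_\theta\pi_t(\theta)p_\theta+\frac{\varepsilon}{|\Lambda_{m_t}|}\sum_{\theta\in\Lambda_{m_t}}p_\theta .$$
> 4. Set $\alpha_t=\min\{1,(J^2e^{-G_t})^{\varepsilon^2}\}$. Draw $I_{t+1}\sim(1-\alpha_t)p_{\hat\theta_t}+\alpha_t\nu_t$ and observe $Y_{t+1}$.

With the rule of Proposition 1(i), a round takes $O(nJ)$ operations once the $p_\theta$ and $D_q(\theta)$ have been computed.

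**Theorem 2 (LCS Sample Complexity).** *Under Assumption 1, LCS is $\delta$-PAC and, for every $\theta^*$,*
$$
\mathbb E[\tau]\le V+(1+12\varepsilon)\,\Psi\Big(R(\theta^*),\frac{\varepsilon^2D_0}{C}\Big)+\frac{C(k+1/\varepsilon)\log J}{\varepsilon^2D_0}.
$$

*Proof (sketch).* Let $W$ be the odds against $\theta^*$ under $\pi_t$. The potential is $\log(1+W/K)$, where $K$ is of order $\varepsilon^2D_0/R(\theta^*)$. When $W\gg K$, the list rule lowers the potential at rate about $R(\theta^*)$. When $1\le W\ll K$, posterior sampling selects $p_{\theta^*}$ often enough to do the same. In between, the two contributions add up to the full rate. The algorithm does not need to know $K$. The full proof is in Appendix A.3. ∎

**Corollary 1.** *With the rule of Proposition 1(i) and $k=\lceil1/\varepsilon\rceil$,*
$$
\mathbb E[\tau]\le V+2(1+14\varepsilon)\,\Psi\Big(D_q,\frac{\varepsilon^2D_0}{C}\Big)+\frac{C\log J}{\varepsilon^3D_0}. \tag{3}
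$$
*For $\varepsilon=1/12$, the two rules of Proposition 1 give, respectively,*
$$
\mathbb E[\tau]\le V+C\,\Psi(D_q,D_0)\qquad\text{and}\qquad \mathbb E[\tau]\le V+C\,T^*\log\Big(1+\frac{J}{T^*D_0}\Big).
$$

If $q$ is any one of the $p_\theta$, then $D_q\ge D_1$, and Corollary 1 improves (1). If $q$ is uniform, it improves Proposition 3 of MTN in the same way.

**Stopping by Betting:** The terms of order $\log J/D_0$ in (3) affect the leading constant when $D_1$ is comparable to $D_0$ and the confidence is moderate. A different stopping rule handles this case.

Let $m_t$ be the mean of $\mu(\theta)$ under weights proportional to $e^{-L_t(\theta)}$. Put $H=1+\log J$, $\lambda=\sqrt\ell/(\sqrt\ell+\sqrt H)$ and $y_j(\theta)=m_{j-1}(I_j)-\mu_{I_j}(\theta)$. Discard $\theta$ once
$$
F_t(\theta):=\sum_{j\le t}\Big[2\lambda\,y_j(\theta)\big(Y_j-\mu_{I_j}(\theta)\big)-\lambda^2y_j(\theta)^2\Big]\ge\ell .
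$$
Stop when at most one hypothesis remains. Return it, or return any hypothesis if none remains.

**Proposition 2 (Betting Sample Complexity).** *Under Assumption 1 and any sampling rule, this test errs with probability at most $\delta$. If every design $q$ used has $D_q\ge d>0$, then*
$$
\mathbb E[\tau]\le1+(1+\eta)^2\,\frac{\log J+(\sqrt H+\sqrt\ell)^2}{d}.
$$

The proof is in Appendix A.5.

**Minimax lower bound:** For the rest of this section, $J\ge4$ is a power of two, $0<d_0\le1$ and $0\le d_1\le d_0$. Write $\Psi=\Psi(d_1,d_0)$ and $h=\log(1+Jd_1/d_0)=d_1\Psi$.

**Theorem 3 (Lower Bound).** *There is a Gaussian instance with $J$ hypotheses, squared gaps at most $2d_0$, and $D_0(\theta)=d_0$, $D_1(\theta)=d_1$ for all $\theta$, on which every $\delta$-PAC policy satisfies*
$$
\max_\theta\mathbb E_\theta[\tau]\ge c\,(\Psi+\ell/d_0)
$$
*for a universal $c>0$. Along any sequence of parameters with $\delta\to0$ and $h\to\infty$,*
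$$
\max_\theta\mathbb E_\theta[\tau]\ge(1-o(1))\Big[2\Psi+\frac{(\ell-2h)_+}{d_0}\Big].
$$

*Proof (sketch).* Each action probes one hypothesis strongly and also measures a parity of $\theta$ weakly. In $T$ rounds a policy can probe only about $Td_0$ hypotheses thoroughly. The weak measurements must therefore place the truth in a list of that size, which takes about $2\Psi$ rounds. The full proof is in Appendix A.6. ∎

Fix $\eta\in[2d_0,2]$. Consider all Gaussian instances with $J$ hypotheses, squared gaps at most $\eta$, and $D_0(\theta)\ge d_0$, $D_1(\theta)\ge d_1$ for all $\theta$. Let $\mathcal M$ be the supremum, over these instances, of the infimum of $\max_\theta\mathbb E_\theta[\tau]$ over $\delta$-PAC policies.

**Theorem 4 (Minimax Sample Complexity).** *With universal constants, $\mathcal M=\Theta(\Psi+\ell/d_0)$. Moreover,*
$$
\mathcal M=(1+o(1))\Big[\frac2{d_1}\log\Big(1+\frac{Jd_1}{d_0}\Big)+\frac{\log(1/\delta)}{d_0}\Big]
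$$
*along every sequence with $\delta\to0$ and $Jd_1/d_0\to\infty$ that satisfies one of the following:*

- *(a) $d_1/d_0\to0$;*
- *(b) $\log J=o(\ell)$;*
- *(c) $\ell=o(\log J)$ and $\eta\to0$.*

Case (a) allows any relative growth of $J$ and $1/\delta$. The upper bounds hold for all noise satisfying Assumption 1. The proof is in Appendix A.7.

## 3 Conclusions, Limitations, & Future Work

In terms of $(J,D_0,D_1)$, the worst-case cost of exploration has order $\Psi(D_1,D_0)$. LCS attains this cost while verifying at Chernoff's optimal rate. CS verifies at that rate without forced exploration, but it can explore much more slowly.

Theorem 4 is a worst-case statement, and individual instances can be easier. We do not determine the leading constant when $Jd_1/d_0$ stays bounded. Nor do we determine it for $d_1\asymp d_0$ outside cases (b) and (c). The constants $C$ are not optimized, and those in Theorem 2 grow exponentially with $\eta$. We have not evaluated LCS experimentally or extended it to active regression.

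## A Appendix

### A.1 Theoretical Comparison and Probability Tools

#### A.1.1 Theoretical Comparison

| Result | Exploration term | Verification term |
|---|---|---|
| Naghshvar and Javidi, Proposition 2 (Bayesian) | $O(\log J/I_1)$ plus a remainder, with $I_1$ at most the best fixed-design rate | $(1+\iota)\ell/D_0$ for a chosen $\iota>0$ |
| MTN, Theorem 1 | $O(\log J/D_1)$ plus a remainder | $O(\log(J/\delta)/D_0)$ |
| MTN, Proposition 3 | $O(\log J/D_q)$ for uniform $q$, plus a remainder | $O(\log(J/\delta)/D_0)$ |
| Lin et al. | instance-dependent constant | $\ell/D_0+O(\sqrt{\ell\log\ell})$, with instance-dependent constants |
| Theorem 1 | $O(\Psi(D_1,D_2))$ | $V$ |
| Corollary 1 | $O(\Psi(D_q,D_0))$ for any $q$ | $V$ |

Choosing a better fixed design in the earlier bounds does not give our result. On the instance of Theorem 3 with $d_1\le d_0/J$, every design has $\min_\theta D_q(\theta)\le4d_0/J$, by Step 2 of Appendix A.6. Also $T^*\asymp J/d_0$. So bounds of the form $\log J/D_q$ or $T^*\log J$ are at least of order $J\log J/d_0$ for the worst hypothesis. Our exploration term has the optimal order $J/d_0$.

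#### A.1.2 Probability Tools

Write $u_\theta=\mu(\theta)-\mu(\theta^*)$ and $\Delta_t(\theta)=L_t(\theta)-L_t(\theta^*)$. Action $i$ with noise $\xi$ increases $\Delta_t(\theta)$ by $u_\theta(i)^2-2u_\theta(i)\xi$. In the upper-bound proofs we let sampling continue after $\tau$. Sums over $t$ start at $0$, and auxiliary symbols are local to each subsection.

The first lemma is the standard optional stopping theorem together with Ville's inequality.

**Lemma 1 (Drift).** *Let $X_t,c_t\ge0$ be adapted, with $X_0$ deterministic and $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-c_t$. For every stopping time $\sigma$ and every $x>0$,*
$$
\mathbb E\sum_{t\ge\sigma}c_t\le\mathbb E[X_\sigma\mathbf 1\{\sigma<\infty\}]\le X_0,\qquad \mathbb P\big(\sup_tX_t\ge x\big)\le X_0/x .
$$

**Lemma 2 (One Step).** *Let $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/4}$ for all $\lambda$, and let $s\in(0,1]$. If $u^2\le\eta$, then*
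$$
\mathbb E e^{-s(u^2-2u\xi)}\le1-\frac{s(1-s)u^2}{1+s\eta}. \tag{4}
$$
*Now let $u$ have a finitely supported law $\rho$ on an interval of length $\sqrt\eta$ that contains $0$. Put $\bar u=\mathbb E_\rho u$, $B=2e^{2\eta}$ and $g=-\mathbb E_\xi\log\mathbb E_\rho e^{-s(u^2-2u\xi)}$. Then*
$$
\text{(a) } g\ge\frac{s(1-s)\mathbb E_\rho u^2}{1+\eta},\qquad
\text{(b) } g\ge s^2\bar u^2(1-B\operatorname{Var}_\rho u)_+,\qquad
\text{(c) } g\ge\frac{s^2\bar u^2}{1+\eta/2}.
$$

*Proof.* The left side of (4) is at most $e^{-s(1-s)u^2}$, and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. This proves (4). Jensen's inequality then gives (a), and in particular $g\ge0$.

The hypothesis implies $\mathbb E\xi=0$. So for any real $a$, Jensen's inequality and $s\ge s^2$ give
$$
\begin{aligned}
-g&=\mathbb E_\xi\log\mathbb E_\rho e^{-su^2+2s(u-a)\xi}
\le\log\mathbb E_\rho e^{-s^2u^2+s^2(u-a)^2}\\
&=s^2(a^2-2a\bar u)+\log\mathbb E_\rho e^{-2s^2a(u-\bar u)} .
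\end{aligned}
$$
For (b), take $a=\bar u$. The last exponent $y$ has mean zero and satisfies $|y|\le2\eta$. Since $e^y\le1+y+e^{2\eta}y^2/2$, the last logarithm is at most $Bs^2\bar u^2\operatorname{Var}_\rho u$.

For (c), Hoeffding's lemma bounds that logarithm by $s^2a^2\eta/2$. Take $a=\bar u/(1+\eta/2)$. ∎

**Lemma 3 (Change of Measure; Kaufmann et al., 2016, Lemma 1).** *With Gaussian noise, every $\delta$-PAC policy satisfies, for all $\theta'\ne\theta$,*
$$
\mathbb E_\theta\sum_{t=1}^{\tau}(\mu_{I_t}(\theta)-\mu_{I_t}(\theta'))^2\ge k_\delta:=(1-2\delta)\log\frac{1-\delta}\delta .
$$

Note that $k_\delta\ge\ell/3$ for $\delta\le1/4$, and that $k_\delta/\ell\to1$ as $\delta\to0$.

### A.2 Chernoff Sample Complexity Proof

**Lemma 4 (Correctness and Verification).** *Under any sampling rule, returning the leader when $G_t>\beta$ errs with probability at most $\delta$.*

*Suppose also that the conditional law of $I_{t+1}$ is at least $b_tp_{\theta^*}$ in every coordinate, for adapted $b_t\ge0$. Put $\Gamma_t=\min_{\theta\ne\theta^*}\Delta_t(\theta)$. For $\lambda\in(0,1)$ and $c\ge0$,*
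$$
\mathbb E\sum_tb_t\min\{1,e^{\lambda(c-\Gamma_t)}\}\le\frac{(1+\lambda\eta)(\lambda c+1+\log J)}{\lambda(1-\lambda)D_0}. \tag{5}
$$
*In particular, $\mathbb E\sum_{t<\tau}b_t\le V$.*

*Proof.* By (4) with $s=1$, each $e^{-\Delta_t(\theta)}$ is a supermartingale. Returning $\theta\ne\theta^*$ requires it to exceed $J/\delta$. Ville's inequality and a union bound give correctness.

Let $Z_t=\sum_{\theta\ne\theta^*}e^{\lambda(c-\Delta_t(\theta))}$ and $g=\lambda(1-\lambda)D_0/(1+\lambda\eta)$. By (4), $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1-gb_t)Z_t$. Let $f(z)=z$ for $z\le1$ and $f(z)=1+\log z$ otherwise. This function is increasing and concave, with $zf'(z)=\min\{1,z\}$. Hence
$$
\mathbb E[f(Z_{t+1})\mid\mathcal F_t]\le f(Z_t)-gb_t\min\{1,Z_t\}.
$$
Since $Z_t\ge e^{\lambda(c-\Gamma_t)}$ and $f(Z_0)\le\lambda c+1+\log J$, Lemma 1 gives (5).

For $t<\tau$ we have $\Gamma_t\le\beta$. Apply (5) with $c=\beta$ and $\lambda=\min\{1/2,\sqrt{\log J/\beta}\}$ to get
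$$
\mathbb E\sum_{t<\tau}b_t\le\frac{1+2(1+\eta)\lambda}{D_0}\Big(\beta+\frac{1+\log J}\lambda\Big)\le V. \qquad\blacksquare
$$

*Proof of Theorem 1.*

**Step 1 (Correct leader):** Lemma 4 bounds the error probability. It also shows that the expected number of times $1\le t<\tau$ with $\hat\theta_t=\theta^*$ is at most $V$.

**Step 2 (Wrong leader):** Let $w_\theta=e^{-\Delta_t(\theta)/2}$ and $W_t=\sum_{\theta\ne\theta^*}w_\theta$. By (4), $W_t$ is a supermartingale. If $t\ge1$ and $\hat\theta_t\ne\theta^*$, then $w_{\hat\theta_t}\ge1$, and (4) gives
$$
(4+2\eta)\big(W_t-\mathbb E[W_{t+1}\mid\mathcal F_t]\big)\ge D_1W_t+(D_2-D_1)w_{\hat\theta_t}\ge D_2+D_1(W_t-1).
$$
The function $f(w)=\int_0^w(D_2+D_1(x-1)_+)^{-1}dx$ is increasing and concave. So $f(W_t)$ is a supermartingale, and its expected decrease at each such time is at least $1/(4+2\eta)$.

**Step 3 (Conclusion):** Lemma 1 gives
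$$
\mathbb E[\tau]\le1+V+(4+2\eta)\big(1/D_2+\Psi(D_1,D_2)\big).
$$
By (2), $\Psi(D_1,D_2)\ge1/D_2\ge1/\eta$, and the theorem follows. ∎

### A.3 Proof of LCS Sample Complexity (Theorem 2)

Lemma 4 bounds the error probability, so it remains to bound $\mathbb E[\tau]$.

**Step 1 (Definitions):** Let $W_t=\sum_{\theta\ne\theta^*}e^{-s\Delta_t(\theta)}$, so that $\pi_t(\theta^*)=1/(1+W_t)$. With $B$ from Lemma 2, put
$$
\gamma=\frac{\varepsilon^2}{2(1+\eta)},\quad A=2+B\eta,\quad D=\frac{\gamma D_0}{2A},\quad r=\min\Big\{R(\theta^*),\frac Dk\Big\},\quad c_\varepsilon=(1-3\varepsilon)s^2 .
$$
Let $\Phi(w)=\int_0^w(D+ry)^{-1}dy$. This function is increasing and concave, so $\Phi(W_t)$ is a supermartingale by (4). Steps 2 and 3 prove that
$$
\mathbb E[\Phi(W_{t+1})\mid\mathcal F_t]\le\Phi(W_t)-c_\varepsilon\alpha_t\mathbf 1\{W_t\ge1\}. \tag{6}
$$

**Step 2 (Reweighting the truth):** Fix $t$ with $W:=W_t\ge1$, and drop the time index.

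Suppose first that $r=0$, so that $\Phi(w)=w/D$. The design $p_{\theta^*}$ has weight at least $\alpha\varepsilon/(1+W)$. By (4), the expected decrease of $W$ is at least $\alpha\gamma D_0W/(1+W)\ge\alpha D$. This gives (6).

Now let $r>0$. Put $K=D/r\ge1$ and $x=W/(K+W)$. Define a distribution $\rho$ on $\Theta$ by
$$
\rho(\theta^*)=1-x,\qquad \rho(\theta)=\kappa\,\pi(\theta)\ \ (\theta\ne\theta^*),\qquad \kappa=\frac{1+W}{K+W}\in[x,1].
$$
We have $r\Phi(W)=\log(1+W/K)$. Its expected decrease under action $i$ is therefore the quantity $g$ of Lemma 2, applied to $u_\theta(i)$ with $\theta\sim\rho$. Call it $g_i$. Every $g_i$ is nonnegative, so it suffices to show
$$
\sum_i\nu(i)g_i\ge c_\varepsilon r. \tag{7}
$$
Let $z=m-\mu(\theta^*)$ and $v=\max_i\operatorname{Var}_\pi\mu_i(\theta)$. Since $u_{\theta^*}=0$,
$$
\mathbb E_\rho u_\theta(i)=\kappa z_i,\qquad
\operatorname{Var}_\rho u_\theta(i)\le\mathbb E_\rho(u_\theta(i)-z_i)^2\le v+(1-x)\eta . \tag{8}
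$$
Also $\mathbb E_\rho\|u_\theta\|^2_{p_{\theta^*}}\ge xD_0$. Lemma 2(a) gives $\varepsilon g_i\ge\gamma\,\mathbb E_\rho u_\theta(i)^2$.

**Step 3 (Contributions to the drift):** We bound the contribution of each part of $\nu$ to the left side of (7).

*Largest variance.* At this action, $\mathbb E_\rho u_\theta(i)^2=\kappa\,\mathbb E_\pi u_\theta(i)^2\ge xv$. Since $D_0\le\eta$, we have $Br\le BD\le\gamma$. So the contribution is at least
$$
\gamma xv\ge Brxv .
$$

*Posterior sampling.* The term $\theta=\theta^*$ contributes at least
$$
\frac{\gamma xD_0}{1+W}\ge\frac{\gamma D_0}{2(K+W)}=Ar(1-x),
$$
where the inequality uses $W\ge1$.

*The list rule.* If $\theta^*\in\Lambda_m$, the last part of $\nu$ contributes at least $\gamma xD_0/k\ge rx$. If $\theta^*\notin\Lambda_m$, then $\|z\|_{q_m}^2\ge r$. By Lemma 2(b) and (8), the first part of $\nu$ then contributes at least
$$
c_\varepsilon r\,x^2\big(1-Bv-B\eta(1-x)\big)_+ .
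$$
Now use $x^2\ge1-2(1-x)$ and $c_\varepsilon\le1$. In both cases the contribution is at least
$$
c_\varepsilon r-Brxv-Ar(1-x).
$$

The three contributions sum to at least $c_\varepsilon r$. This proves (7), and hence (6).

**Step 4 (Removing the factor $\alpha_t$):** Let $M_t=J^{-1}\sum_{\theta\ne\theta^*}e^{-\Delta_t(\theta)}$. This is a supermartingale with $M_0\le1$. We claim that
$$
W_t\ge1\ \Longrightarrow\ \frac1{\alpha_t}\le\max\{1,M_t^{\varepsilon^2}\}=1+\int_1^\infty\mathbf 1\{M_t^{\varepsilon^2}>y\}\,dy. \tag{9}
$$
If the leader is $\theta^*$, then $1\le W_t\le Je^{-sG_t}$. So $G_t\le2\log J$ and $\alpha_t=1$. If the leader is wrong, then $e^{G_t}\le e^{-\Delta_t(\hat\theta_t)}\le JM_t$. This proves (9).

For $y\ge1$, let $\sigma_y$ be the first time at which $M_t^{\varepsilon^2}>y$. Jensen's inequality gives $W_t/J\le M_t^s$. Concavity gives $\Phi(w)\le\Phi(J)\max\{1,w/J\}$. So on $\{\sigma_y<\infty\}$,
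$$
\Phi(W_{\sigma_y})\le\Phi(J)M_{\sigma_y}^{1-\varepsilon}\le\Phi(J)\,y^{-1/\varepsilon}M_{\sigma_y}.
$$
Apply Lemma 1 first to (6) and then to $M_t$. This yields
$$
c_\varepsilon\,\mathbb E\sum_{t\ge\sigma_y}\alpha_t\mathbf 1\{W_t\ge1\}\le\Phi(J)\,y^{-1/\varepsilon}.
$$
The same expression with the sum starting at $0$ is at most $\Phi(J)$. By (9) and Tonelli's theorem,
$$
\mathbb E\sum_t\mathbf 1\{W_t\ge1\}\le\frac{\Phi(J)}{c_\varepsilon}\Big(1+\int_1^\infty y^{-1/\varepsilon}dy\Big)=\frac{\Phi(J)}{(1-3\varepsilon)(1-\varepsilon)^3}\le(1+12\varepsilon)\Phi(J). \tag{10}
$$

**Step 5 (Times with $W_t<1$):** At such a time $\theta^*$ is the leader, $G_t=\Gamma_t$ and $\pi_t(\theta^*)>1/2$. So $p_{\theta^*}$ has weight at least
$$
1-\alpha_t+\alpha_t\varepsilon/2\ge\max\{1-\alpha_t,\ \varepsilon/2\}.
$$
The last claim of Lemma 4, and (5) with $\lambda=\varepsilon^2$ and $c=2\log J$, give
$$
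\mathbb E\sum_{t<\tau}(1-\alpha_t)\mathbf 1\{W_t<1\}\le V,\qquad
\mathbb E\sum_t\alpha_t\mathbf 1\{W_t<1\}\le\frac{C\log J}{\varepsilon^3D_0}. \tag{11}
$$

**Step 6 (Conclusion):** The sum of the bounds in (10) and (11) is at least $\mathbb E[\tau]$. Finally,
$$
\Phi(J)=\Psi(r,D)\le\Psi(R(\theta^*),D)+\frac{k\log(1+J)}D,\qquad D=\frac{\varepsilon^2D_0}{4A(1+\eta)}. \qquad\blacksquare
$$

### A.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1(i).* Suppose that $k+1$ distinct hypotheses $\theta_0,\dots,\theta_k$ all satisfy $\|\mu(\theta_j)-m\|_q^2<R(\theta_j)$. The centroid minimizes the sum of squared distances, so
$$
\sum_j\|\mu(\theta_j)-m\|_q^2\ge\frac1{2(k+1)}\sum_{j,j'}\|\mu(\theta_j)-\mu(\theta_{j'})\|_q^2\ge\sum_jR(\theta_j).
$$
This is a contradiction. Let $\Lambda_m$ consist of the at most $k$ hypotheses that satisfy the strict inequality, or of one fixed hypothesis if there are none. ∎

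*Proof of Proposition 1(ii).* By Lemma 3 and Theorem 1, $0<T^*<\infty$. Take a $0.1$-PAC policy with $\max_\theta\mathbb E_\theta[\tau]\le2T^*$, and put $T=\lfloor8T^*\rfloor$. Let $E_\theta$ be the event that it returns $\theta$ by time $T$. By Markov's inequality, $\mathbb P_\theta(E_\theta)\ge0.65$ for every $\theta$. In particular $T\ge1$.

Let $\mathbb P_m$ be the law of $T$ rounds of this policy with mean vector $m$ and Gaussian noise, where a fixed action is played after stopping. Let $q_m$ be the vector of expected action frequencies under $\mathbb P_m$. At most one $\theta$ has $\mathbb P_m(E_\theta)>1/2$. Let $\Lambda_m$ consist of that hypothesis, or of a fixed one if there is none. For $\theta\notin\Lambda_m$, Pinsker's inequality gives
$$
T\|\mu(\theta)-m\|^2_{q_m}=\mathrm{KL}(\mathbb P_m\,\|\,\mathbb P_{\mu(\theta)})\ge2(0.15)^2 .
$$
Hence $\|\mu(\theta)-m\|_{q_m}^2\ge1/(180T^*)$. The rule is measurable because $\mathbb P_m$ is continuous in $m$ in total variation. ∎

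*Proof of Corollary 1.* For $k=\lceil1/\varepsilon\rceil$ we have $R(\theta^*)\ge D_q/(2+2\varepsilon)$. So $\Psi(R(\theta^*),y)\le2(1+\varepsilon)\Psi(D_q,y)$ for all $y>0$. Since $(1+\varepsilon)(1+12\varepsilon)\le1+14\varepsilon$, Theorem 2 gives (3).

Now take $\varepsilon=1/12$. By (2), the term $C\log J/D_0$ is absorbed into the $\Psi$ term whenever the rate is at most $D_0$. This holds for $D_q$ by definition. For rule (ii), take $m=\mu(\theta^*)$. This forces $\Lambda_m=\{\theta^*\}$, so $R\le D_0$. Monotonicity and homogeneity of $\Psi$ give the stated forms. ∎

### A.5 Proof of Betting Sample Complexity (Proposition 2)

**Step 1 (Correctness):** By Assumption 1, $e^{F_t(\theta^*)}$ is a supermartingale. So $\theta^*$ is discarded with probability at most $\delta$. No error occurs otherwise.

**Step 2 (Prediction error):** Let $z_j=m_{j-1}(I_j)-\mu_{I_j}(\theta^*)$ and $Q_t=\sum_{j\le t}z_j^2$. The process $\log\sum_{\theta\in\Theta} e^{-\Delta_t(\theta)}$ is nonnegative and starts at $\log J$. Apply Lemma 2(c) to it with $s=1$. Lemma 1 then gives
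$$
\mathbb EQ_\infty\le(1+\eta/2)\log J .
$$

**Step 3 (Evidence against a wrong hypothesis):** Put $\kappa=1-\lambda$ and fix $\theta\ne\theta^*$. In round $j$, write $u=u_\theta(I_j)$, $z=z_j$ and $\xi=\xi_j$. The increment of $F(\theta)/\lambda$ is
$$
2(z-u)(\xi-u)-\lambda(z-u)^2=u^2-z^2+\kappa(z-u)^2+2(z-u)\xi .
$$
By Assumption 1, $e^{-\kappa^2(z-u)^2-2\kappa(z-u)\xi}$ has expectation at most one given the past and $I_j$. Averaging over $I_j$ gives
$$
\mathbb E[e^{-\kappa u^2}\mid\mathcal F_{j-1}]\le1-g\le e^{-g},\qquad g:=\frac{\kappa d}{1+\eta}.
$$
Therefore
$$
U_t=\sum_{\theta\ne\theta^*}\exp\big(gt-\kappa F_t(\theta)/\lambda-\kappa Q_t\big)
$$
is a supermartingale with $U_0\le J$. Integrating Ville's inequality gives $\mathbb E\log\sup_tU_t\le H$.

**Step 4 (Conclusion):** If $t<\tau$, some wrong hypothesis has $F_t(\theta)<\ell$. Hence
$$
gt\le\log\sup_jU_j+\kappa\ell/\lambda+\kappa Q_\infty .
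$$
It follows that
$$
\mathbb E[\tau]\le1+\frac{1+\eta}d\Big(\frac H\kappa+\frac\ell\lambda+\mathbb EQ_\infty\Big).
$$
Our choice of $\lambda$ makes $H/\kappa+\ell/\lambda=(\sqrt H+\sqrt\ell)^2$. ∎

### A.6 Proof of the Lower Bound (Theorem 3)

**Step 1 (The instance):** Write $J=2^N$ and take $\Theta=\mathbb F_2^N$. Let $\langle\cdot,\cdot\rangle\in\{0,1\}$ be the inner product modulo two. Each nonzero vector has inner product one with a fraction $\kappa:=J/(2(J-1))\in(1/2,1)$ of the nonzero vectors. Choose $a,b\ge0$ with
$$
\kappa b^2=d_1,\qquad a^2+\kappa(2ab+b^2)=d_0 .
$$
The actions are the pairs $(j,y)$ with $j\in\Theta$ and $y\in\Theta\setminus\{0\}$. Their means are
$$
\mu_{(j,y)}(\theta)=b\,\langle y,\theta+j\rangle-a\,\mathbf 1\{\theta=j\}.
$$
We say that $(j,y)$ *probes* $j$. For $\theta\ne\theta'$,
$$
|\mu_{(j,y)}(\theta)-\mu_{(j,y)}(\theta')|=b\,\langle y,\theta+\theta'\rangle+a\,\mathbf 1\{j\in\{\theta,\theta'\}\}. \tag{12}
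$$
All squared gaps are at most $(a+b)^2\le d_0/\kappa\le2d_0$.

**Step 2 (Its rates):** Fix $\theta$ and average the square of (12) over $\theta'\ne\theta$. If $j=\theta$, the average is $d_0$. Otherwise it is at most
$$
d_1+\frac{a^2+2ab}{J-1}\le d':=d_1+\frac{2(d_0-d_1)}J\le d_0 .
$$
So $D_0(\theta)\le d_0$. The uniform design on the actions that probe $\theta$ attains this value.

Let $p$ be any maximizer for $\theta$. All $J-1$ squared distances from $\theta$ then equal $d_0$. If $a>0$, then $d'<d_0$, so $p$ probes only $\theta$. Whether or not $a>0$, it follows that
$$
a^2+(2ab+b^2)\,\mathbb P_p(\langle y,x\rangle=1)=d_0\quad\text{for all }x\ne0 .
$$
Thus $b^2\,\mathbb P_p(\langle y,x\rangle=1)=d_1$. By (12), every pair of hypotheses has squared distance at least $d_1$ under $p$, with equality if neither is $\theta$. Hence $D_1\equiv d_1$ for every choice of maximizers.

**Step 3 (Verification cost):** Fix a $\delta$-PAC policy. We may assume that its expected stopping times are finite. Let $S_\theta$ count the rounds up to $\tau$ that do not probe $\theta$. Averaging Lemma 3 over $\theta'\ne\theta$ gives
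$$
d_0\,\mathbb E_\theta[\tau-S_\theta]+d'\,\mathbb E_\theta [S_\theta]\ge k_\delta .
$$
Equivalently,
$$
\mathbb E_\theta[\tau]\ge\frac{k_\delta}{d_0}+\Big(1-\frac{d_1}{d_0}\Big)\Big(1-\frac2J\Big)\mathbb E_\theta [S_\theta]. \tag{13}
$$

**Step 4 (Reduction to list decoding):** Fix an integer $T\ge0$ and $\gamma\in(0,1)$, and let $r=\lfloor\gamma/d_0\rfloor$. Consider the first $T$ rounds, with a fixed action played after stopping. Let $E_\theta$ be the event that, within these rounds, the policy returns $\theta$ or probes $\theta$ more than $r$ times. On every sample path,
$$
\sum_\theta\mathbf 1_{E_\theta}\le1+\frac{T}{r+1}\le1+\frac{Td_0}\gamma. \tag{14}
$$

Let $\mathbb P^0_\theta$ be the law under $\theta$ with the term $-a$ deleted from the means. Let $\mathbb P'_\theta$ be the law that keeps this term only for the first $r$ probes of $\theta$. The laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree until probe $r+1$ is selected, at which point $E_\theta$ has occurred. So $\mathbb P_\theta(E_\theta)=\mathbb P'_\theta(E_\theta)$. Also $\mathrm{KL}(\mathbb P'_\theta\,\|\,\mathbb P^0_\theta)\le ra^2\le\gamma$. By Pinsker's inequality,
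$$
\mathbb P_\theta(E_\theta)\le\mathbb P_\theta^0(E_\theta)+\sqrt{\gamma/2}. \tag{15}
$$

**Step 5 (Strong converse):** Let $\mathbb Q$ be the law under which every action has mean $b/2$. Under $\mathbb P_\theta^0$, each round adds $b^2/4\pm b\xi_t$ to $\log(d\mathbb P^0_\theta/d\mathbb Q)$. The sign is determined before $\xi_t$ is drawn. So the log-likelihood ratio has law $N(v,2v)$, where $v=Tb^2/4\le Td_1/2$.

It exceeds $x:=v+2\sqrt{v\log(1/\gamma)}$ with probability at most $\gamma$. Hence $\mathbb P^0_\theta(E_\theta)\le\gamma+e^x\mathbb Q(E_\theta)$. With (14) and (15), this gives
$$
\frac1J\sum_\theta\mathbb P_\theta(E_\theta)\le\omega:=\sqrt{\gamma/2}+\gamma+\frac{e^x}J\Big(1+\frac{Td_0}\gamma\Big).
$$
If the policy eventually returns $\theta$ and $E_\theta$ fails, then $\tau>T$ and $S_\theta\ge T-r$. So some $\theta$ satisfies
$$
\mathbb P_\theta(\tau>T,\ S_\theta\ge T-r)\ge1-\delta-\omega. \tag{16}
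$$

**Step 6 (The bound for all parameters):** We use
$$
e^h\le1+J,\qquad \frac{\Psi d_0}J=\frac h{e^h-1}\le e^{-h/2},
$$
where the fraction is read as $1$ at $h=0$.

Take $\gamma=1/50$ and $T=\lfloor10^{-5}\Psi\rfloor$. Then $e^x\le e^{2v}/\gamma\le50e^{h/2}$. For $J\ge10^6$,
$$
\omega\le0.12+\frac{50\sqrt{1+J}}J+0.025<\frac14 .
$$
So (16) gives $\mathbb E_\theta[\tau]\ge(T+1)/2\ge10^{-5}\Psi/2$ for some $\theta$.

For every $J$, (13) gives $\mathbb E_\theta[\tau]\ge\ell/(3d_0)$. When $J<10^6$, this is already at least a universal multiple of $\Psi$, because $\Psi\le J/d_0$. The first claim follows.

**Step 7 (The sharp constant):** Fix $\gamma\in(0,1)$ and take $T=\lfloor2(1-\gamma)\Psi\rfloor$. Then $v\le(1-\gamma)h$. As $h\to\infty$, the last term of $\omega$ is at most
$$
e^{(1-\gamma)h+2\sqrt{h\log(1/\gamma)}}\ \frac{1+2h/\gamma}{e^h-1}\longrightarrow0 .
$$
Also $r+1\le2/d_0\le2\Psi/h=o(\Psi)$. Use (16), and then let $\gamma$ decrease to zero. This gives
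$$
\max_\theta\mathbb E_\theta [S_\theta]\ge(2-o(1))\Psi .
$$
Since $\tau\ge S_\theta$, we get $\max_\theta\mathbb E_\theta[\tau]\ge(2-o(1))\Psi$.

Both terms on the right of (13) are nonnegative, $J\to\infty$ and $d_1\Psi=h$. So (13) gives
$$
\max_\theta\mathbb E_\theta[\tau]\ge(1-o(1))\Big[2\Psi+\frac{\ell-2h}{d_0}\Big].
$$
The larger of these two bounds is the second claim. ∎

### A.7 Minimax Optimality Proof (Theorem 4)

**Step 1 (Order):** Every instance in the class satisfies Assumption 1 with $\eta=2$, so the constants $C$ are universal. Apply Corollary 1 with $q$ equal to one of the $p_\theta$. Together with (2), it gives $\mathcal M=O(\Psi+\ell/d_0)$. The instance of Theorem 3 belongs to the class and gives the matching lower bound.

**Step 2 (Sharp lower bound):** The bracket in Theorem 3 falls short of $2\Psi+\ell/d_0$ by $\min\{\ell,2h\}/d_0$. This is $o(\Psi+\ell/d_0)$ in each case:

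- In case (a), $h/d_0=\Psi d_1/d_0=o(\Psi)$.
- In case (b), $h\le\log(1+J)=o(\ell)$.
- In case (c), $\ell/d_0=o(\log J/d_0)=o(\Psi)$ by (2).

**Step 3 (Sharp upper bound):** Fix $\varepsilon$. From (3) and the inequality $C\sqrt{\ell\log J}\le\varepsilon\ell+C^2\log J/(4\varepsilon)$,
$$
\mathcal M\le(1+\varepsilon)\frac\ell{d_0}+2(1+14\varepsilon)\Big(1+\frac{\log(C/\varepsilon^2)}h\Big)\Psi+\frac{C\log J}{\varepsilon^3d_0}.
$$
In case (b), the last term is $o(\ell/d_0)$. In case (a), put $\varrho=d_1/d_0$. Then $\log J\le h+\log(1/\varrho)$, so
$$
\frac{\log J}{d_0\Psi}=\frac{\varrho\log J}{h}\le\varrho+\frac{\varrho\log(1/\varrho)}h\longrightarrow0 .
$$
Letting $\varepsilon$ decrease to zero settles cases (a) and (b).

In case (c), pass to a subsequence along which $\varrho$ converges. If the limit is zero, case (a) applies. Otherwise $h=(1+o(1))\log J$. Sample from one fixed $p_\theta$ and use Proposition 2 with $d=d_1$. Since $\eta\to0$ and $\ell=o(\log J)$,
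$$
\mathcal M\le(2+o(1))\frac{\log J}{d_1}=(2+o(1))\Psi. \qquad\blacksquare
$$
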